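# Optimality of Regret-Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that regret matching, with a suitable link function, is asymptotically optimal for every finite set $\Phi$ of action transformations. Given any learning algorithm whose $\Phi$-regret is $O(\sqrt t)$, we construct a time-independent link function whose regret-matching algorithm has a leading constant at least as small. This holds against every transformation and every mixture of transformations at once. A single differential inequality characterizes the guarantees that can be achieved.

The same inequality gives the exact leading constant of the minimax $\Phi$-regret when the horizon is known. If the transformations have a single closed class, as they do for external, internal and swap regret, it also gives this constant for the regret of sampled actions and for bandit feedback. In each case regret matching comes arbitrarily close to it.

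## 1. Introduction

In this paper, we determine how small an agent's $\Phi$-regret can be made in an online decision problem (ODP), for an arbitrary finite set $\Phi$ of action transformations, and we show that regret matching reaches this limit. A regret-matching agent keeps one regret for each transformation. It uses a link function to turn these regrets into weights, and it plays a fixed point of the weighted average of the transformations.

Greenwald, Li and Marks (2006) bounded the regret of this scheme for polynomial and exponential links. They tuned the one parameter of each family and proposed the study of other links. Two questions lie behind that program. Which link is best for a given $\Phi$? And can the best link compete with algorithms of entirely different design?

There are reasons to doubt that it can. The fixed-point step is usually analyzed as a reduction to external regret over $\Phi$, and that analysis can be arbitrarily loose: if the transformations share a fixed point, zero expected regret is possible however large $\Phi$ is. Moreover, for swap regret over short horizons, algorithms that compute no fixed points beat the known regret-matching bounds by a wide margin (Dagan et al., 2024; Peng and Rubinstein, 2024). For general $\Phi$, we know of no earlier optimality result for regret matching, even up to a constant factor.

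Our answers rest on one inequality. Let $w$ be a distribution over $\Phi$. Let $h(w)$ be the leading constant, on the scale $\sqrt t$, of an algorithm's worst-case expected regret against the mixture $w$. We show that for almost every $w$, some fixed point $q$ of that mixture satisfies

$$|h(w)|\;D^2h(w)[v]\ \ge\ \frac14\Big\|\sum_{\phi\in\Phi}v_\phi[\phi]q\Big\|_1^2\qquad\text{whenever }\sum_\phi v_\phi=0. \tag{1}$$

Here $D^2h(w)[v]$ is the second derivative in direction $v$, and $[\phi]q$ is the image of $q$ under $\phi$. Conversely, every bounded convex solution of constant sign yields a link function. There are three main results.

- **Completeness (Theorem 10).** For every $\Phi$, each algorithm with $O(\sqrt t)$ regret is matched, against all $w$ simultaneously, by regret matching on the regrets of the mixed strategies. The link does not depend on time. In particular, one such link attains the optimal anytime constant.
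- **Exact minimax regret (Theorem 12).** For a known horizon $T$, the minimax regret is $(c+o(1))\sqrt T$, where $c$ is the least supremum norm of a nonpositive solution of (1). When $\Phi$ has one closed class, the analogous statement holds for sampled regret and for bandit feedback.
- **The original algorithm (Theorem 14).** Suppose that $\Phi$ has one closed class and contains the identity. Then the algorithm of Greenwald, Li and Marks, with nothing changed but the link, is asymptotically within a factor of 7 of the minimax sampled regret against adaptive adversaries.

The main difficulty is absent for external regret, where the fixed point is just $w$. In general the fixed point need not be unique, and it need not extend continuously to the boundary of the simplex. The algorithm must nevertheless work near that boundary whenever some regret is very negative. We therefore smooth $h$ multiplicatively, and we control the fixed points with the Markov chain tree theorem.

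All results concern a fixed $\Phi$ as time grows. Section 5.4 shows why such a restriction is needed. We do not claim that the optimal links can be computed efficiently.

Section 2 sets up the framework. Section 3 states the general form of (1) and turns it into a bound on regret matching. Section 4 develops the tool for proving that every algorithm obeys it. Section 5 proves the main results, and Section 6 discusses earlier work.

## 2. Formal Framework

### 2.1 Online Decision Problems

Let $A$ be a set of $n$ actions. In round $t$ the agent chooses $q_t\in\Delta(A)$, draws $a_t\sim q_t$, and earns $r_t(a_t)$. Rewards lie in an interval of length one, which we center, so that $r_t\in\Pi=[-\frac12,\frac12]^A$. In an *informed* ODP the agent then sees $r_t$. In a *naïve* (bandit) ODP it sees only $r_t(a_t)$.

An *algorithm* maps the agent's past actions and observations to $q_t$. A *schedule* is a fixed sequence $r_1,r_2,\dots$. An *adversary* chooses $r_t$ as a function of $a_1,\dots,a_{t-1}$. We write $\delta_a\in\mathbb R^A$ for the indicator vector of $a$.

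### 2.2 Action Transformations

A transformation $\phi:A\to\Delta(A)$ acts on mixed strategies by $[\phi]q=\sum_aq_a\phi(a)$. Fix a finite set $\Phi$ of $d\ge2$ transformations.

Let $S$ be the set of distributions on $\Phi$ with all entries positive, and let $\bar u$ be the uniform one. Let $S_0=\{v\in\mathbb R^\Phi:\sum_\phi v_\phi=0\}$. Products and quotients of vectors are taken entrywise. For $w\in S$, put

$$M_w=\sum_\phi w_\phi[\phi],\qquad Q(w)=\{q\in\Delta(A):M_wq=q\}.$$

The Markov chains $M_w$, $w\in S$, all have the same possible transitions, and hence the same closed communicating classes. The set $Q(w)$ consists of the mixtures of the stationary distributions of these classes.

We call $\Phi$ *unichain* if there is only one closed class. This holds whenever $\Phi$ contains a constant transformation or all internal transformations. It therefore holds for external, internal and swap regret.

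**Lemma 1** *Let $w,w'\in S$ satisfy $e^{-D}\le w'_\phi/w_\phi\le e^D$ for all $\phi$. Given $q'\in Q(w')$, let $q\in Q(w)$ be the fixed point that gives each closed class the same mass as $q'$. Then $e^{-2nD}q_a\le q'_a\le e^{2nD}q_a$ for all $a$.*

**Proof** Apply the Markov chain tree theorem (Anantharam and Tsoucas, 1989) to each closed class. It states that the stationary probability of $a$ in an irreducible chain is proportional to a sum over the spanning trees directed toward $a$. Each tree contributes the product of the transition probabilities on its edges.

Every transition probability changes by a factor of at most $e^D$, and a tree has fewer than $n$ edges. Thus each sum, and also the normalizing constant, changes by a factor of at most $e^{nD}$. ■

### 2.3 Three Regret Vectors

Define the bilinear map

$$\rho(q,r)=\big(r\cdot([\phi]q-q)\big)_{\phi\in\Phi}.$$

For $q\in\Delta(A)$ and $r\in\Pi$, its entries lie in $[-1,1]$. Since $\Pi$ is a neighborhood of the origin, $q\in Q(w)$ if and only if $w\cdot\rho(q,r)\le0$ for all $r\in\Pi$. In that case $w\cdot\rho(q,r)=0$.

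The cumulative regret vector is $R_t=\sum_{s\le t}\rho(\delta_{a_s},r_s)$. The agent maintains a vector $X_t=X_{t-1}+Y_{a_t}(q_t,r_t)$, with $X_0=0$ unless stated otherwise. We consider three *models* for the increment:

$$Y_a(q,r)=\begin{cases}\rho(q,r)&\text{(mixed)},\\ \rho(\delta_a,r)&\text{(sampled)},\\ \rho(q,\delta_a)\,r(a)/q_a&\text{(naïve)}.\end{cases}$$

The first two are for informed ODPs, and in the second $X_t=R_t$. The third is the importance-weighted estimate available in a naïve ODP. In every model, $y_a(q,r)=q_aY_a(q,r)$ extends continuously to all $q\in\Delta(A)$.

For $w\in S$ and $v\in\mathbb R^\Phi$, put $m(w)=\min_\phi w_\phi$ and

$$|v|_w^2=\sum_\phi w_\phi^{-7/4}v_\phi^2\ \ge\ m(w)^{1/4}\,\|v/w\|_\infty^2. \tag{2}$$

**Lemma 2** *Let $q\in Q(w)$, $r\in\Pi$ and $a\sim q$. Put $Z_a^\phi=1+([\phi]q)_a/q_a$ and $z_a=\big(\sum_\phi w_\phi^{7/4}(Z_a^\phi)^2\big)^{1/2}$. In each model, $y_b=0$ whenever $q_b=0$, and*

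$$\mathbb E\,Y_a=\rho(q,r),\qquad |w\cdot Y_a|\le1,\qquad |Y_a^\phi|\le Z_a^\phi\le 2/w_\phi,\qquad \mathbb E\,(Z_a^\phi)^2\le4/w_\phi,$$

$$\sum_\phi|v_\phi|Z_a^\phi\le z_a|v|_w,\qquad z_a\le2\sqrt d\;m(w)^{-1/8},\qquad \mathbb E\,z_a^2\le4d.$$

**Proof** The fixed-point equation gives $w_\phi[\phi]q\le q$. Hence $[\phi]q$ vanishes wherever $q$ does, which gives the claims about $y_b$ and $\mathbb EY_a$. It also gives $Z_a^\phi\le2/w_\phi$ and $\mathbb EZ_a^\phi=2$, and these bound the second moment.

In the first two models $|Y_a^\phi|\le1$. In the third, $w\cdot Y_a=0$ and $Y_a^\phi=r(a)(Z_a^\phi-2)$. The second line follows from the first and the Cauchy–Schwarz inequality. ■

We measure performance in two ways.

**Unknown horizon.** For an algorithm $L$ in an informed ODP and for $w\in\Delta(\Phi)$, put

$$h_L(w)=\limsup_{t\to\infty}\ \frac1{\sqrt t}\ \sup_{\text{schedules}}w\cdot\mathbb E R_t.$$

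We call $h_L$ the *profile* of $L$. It is convex and nonnegative. The optimal anytime constant is $\gamma(\Phi)=\inf_L\sup_wh_L(w)$.

**Known horizon.** For an offset $x\in\mathbb R^\Phi$, put

$$V_T(x)=\inf_L\ \sup_{\text{adversaries}}\ \begin{cases}\mathbb E\max_\phi\,(x_\phi+X_T^\phi)&\text{(mixed, sampled)},\\ \max_\phi\,(x_\phi+\mathbb ER_T^\phi)&\text{(naïve)}.\end{cases}$$

The infimum is over algorithms with the feedback of the model in question. The minimax regret is $V_T(0)$. Other offsets describe trade-offs among the transformations.

### 2.4 Link Functions

A *link function* $f:\mathbb R^\Phi\to\mathbb R^\Phi_+$ selects a subgradient of a convex function $F:\mathbb R^\Phi\to\mathbb R$ at each point. It is *scale-free* if $f(\theta x)=f(x)$ for all $\theta>0$.

*Regret matching* normalizes $f(X_{t-1})$ to a distribution $w$ and plays a fixed point of $M_w$. If $f(X_{t-1})=0$, it plays arbitrarily. Algorithm 1 of Greenwald et al. (2006) is this rule in the sampled model.

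Outside the negative orthant, all our links are strictly positive in every coordinate. For unichain $\Phi$, the link therefore determines the play there. For other $\Phi$, we also specify which fixed point is played.

## 3. A General Bound on Regret Matching

In this section, we state the general form of (1) and derive from it a bound for one round of regret matching.

By Alexandrov's theorem (Evans and Gariepy, 1992, Section 6.4), a convex function $h$ on $S$ has a second-order Taylor expansion at almost every point $w$. We write $\frac12D^2h(w)[v]$ for its quadratic term. We also write $\|h\|=\sup_S|h|$.

**Definition 3** *Fix a model. A bounded convex function $h:S\to\mathbb R$ that is either nonnegative or nonpositive is* **admissible** *if, for almost every $w$, there is a $q\in Q(w)$ such that*

$$\mathbb E_{a\sim q}\Big[2\,v_a\cdot Y_a(q,r)-D^2h(w)[v_a]\Big]\le|h(w)| \tag{3}$$

*for all $r\in\Pi$ and all families $(v_a)_{a\in A}$ of vectors in $S_0$.*

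In the mixed model it suffices to take all $v_a$ equal. Optimizing over $r$ and over the scale of $v$ then turns (3) into (1).

Admissible functions exist in every model. For example, take

$$h^\circ(w)=-5\sqrt d\,\sum_\phi w_\phi^{1/4}. \tag{4}$$

Then $D^2h^\circ(w)[v]=\frac{15}{16}\sqrt d\,|v|_w^2$. By Lemma 2, the left side of (3) is at most $16\,\mathbb Ez_a^2/(15\sqrt d)\le5\sqrt d\le|h^\circ(w)|$.

We will use the following fact about bounded convex functions of one sign. If $v\in S_0$ and $0<\eta=\|v/w\|_\infty\le\frac12$, then $w\pm v/(2\eta)\in S$. Convexity along this segment gives

$$|h(w+v)-h(w)|\le2\,\|h\|\,\|v/w\|_\infty. \tag{5}$$

An admissible function need not be differentiable, so we work with an approximation. For differentiable $g$, let $B_g(u,w)=g(u)-g(w)-\nabla g(w)\cdot(u-w)$.

**Definition 4** *Let $0<\varepsilon\le1$ and $K\ge2(1+\|h\|)/\varepsilon$. Put*

$$N(w)=\{v\in S_0:\|v/w\|_\infty\le m(w)^{1/4}/K\}.$$

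*A differentiable convex function $g$ on $S$ is an* **$(\varepsilon,K)$-smoothing** *of $h$ if the following hold at every $w\in S$.*

*(a) $|g(w)-h(w)|\le\varepsilon$.*

*(b) $\nabla g(w)\cdot(\bar u-w)\le K-m(w)^{-3/4}/K$.*

*(c) $B_g(w+v,w)\ge|v|_w^2/K$ for all $v\in N(w)$.*

*(d) There is a $q_g(w)\in Q(w)$ such that, with $q=q_g(w)$, for all $r\in\Pi$, all $\lambda>0$ and all $v_a\in N(w)$,*

$$\mathbb E_{a\sim q}\big[v_a\cdot Y_a(q,r)-\lambda B_g(w+v_a,w)\big]\le\frac{|h(w)|+\varepsilon}{2\lambda}.$$

These conditions remain true when $K$ is increased. In the mixed model they are also preserved by averaging: a convex combination of $(\varepsilon_j,K)$-smoothings is a smoothing with the same $K$ and the averaged $\varepsilon$. Indeed, (d) then reduces to the case of equal $v_a$, where it is jointly affine in $(g,q,\varepsilon)$.

*From now on, $\Phi$ is assumed to be unichain in the sampled and naïve models. In the mixed model it is arbitrary.*

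**Lemma 5** *If $h$ is admissible and $0<\varepsilon\le1$, then $h$ has an $(\varepsilon,K)$-smoothing for some $K$.*

**Proof** See Appendix A.

**Theorem 6** *Let $g$ be an $(\varepsilon,K)$-smoothing of $h$. For all $x\in\mathbb R^\Phi$ and $\lambda>0$, the function $u\mapsto u\cdot x-\lambda g(u)$ has a unique maximizer $w\in S$. Suppose that*

$$\lambda\ge\lambda^*(K):=576\,d^{3/2}K^{10}\qquad\text{and}\qquad\|x\|_\infty\le K\lambda^2.$$

*Then $m(w)^{-3/4}\le3K^2\lambda$. Moreover, with $q=q_g(w)$, every $r\in\Pi$ satisfies*

$$\mathbb E_{a\sim q}\ \sup_{u\in S}\Big[u\cdot\big(x+Y_a(q,r)\big)-\lambda g(u)-\frac{|h(u)|+2\varepsilon}{2\lambda}\Big]\le w\cdot x-\lambda g(w). \tag{6}$$

**Proof** For $0<\delta\le1/d$, let $w$ be a maximizer over the compact set $\{u\in S:m(u)\ge\delta\}$. The direction $\bar u-w$ is feasible, so $\lambda\nabla g(w)\cdot(\bar u-w)\ge-2\|x\|_\infty$. By (b),

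$$m(w)^{-3/4}\le K\big(K+2\|x\|_\infty/\lambda\big).$$

This bound does not involve $\delta$. For small $\delta$ the constraint is therefore inactive, and by concavity $w$ is a maximizer over $S$. It is unique by (c). Under the hypotheses of the theorem, the displayed bound is at most $3K^2\lambda$.

Write $m=m(w)$ and $J_a(v)=v\cdot Y_a-\lambda B_g(w+v,w)$. For $u=w+v$, the first-order condition at $w$ gives

$$u\cdot(x+Y_a)-\lambda g(u)=w\cdot x-\lambda g(w)+w\cdot Y_a+J_a(v).$$

Let $J_a^*=\max_{N(w)}J_a$, which is nonnegative. We have $\mathbb E\,w\cdot Y_a=0$, and (d) gives $\mathbb EJ_a^*\le(|h(w)|+\varepsilon)/(2\lambda)$. It therefore suffices to prove, for all $u=w+v\in S$, that

$$J_a(v)-\frac{|h(u)|+2\varepsilon}{2\lambda}\le J_a^*-\frac{|h(w)|+\varepsilon}{2\lambda}. \tag{7}$$

If $v\in N(w)$, then (5) gives $|h(u)|\ge|h(w)|-\varepsilon$, and (7) follows.

Next consider $v$ on the boundary of $N(w)$. By (2), $|v|_w\ge m^{3/8}/K$. Also

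$$\lambda m^{1/2}\ge\lambda^{1/3}(3K^2)^{-2/3}\ge4\sqrt d\,K^2.$$

Lemma 2 now gives $z_a\le\lambda|v|_w/(2K)$. Hence, by (c),

$$J_a(v)\le z_a|v|_w-\frac{\lambda|v|_w^2}{K}\le-\frac{\lambda m^{3/4}}{2K^3}\le-\frac1{6K^5}\le-\frac{\|h\|}{2\lambda}.$$

Since $J_a$ is concave and $J_a(0)=0$, the same bound holds everywhere outside $N(w)$. This implies (7) there. ■

Write $f_g(x)$ for the maximizer when $\lambda=1$. It is the gradient of the convex function $x\mapsto\max_u(u\cdot x-g(u))$, so it is a link function. For general $\lambda$, the maximizer is $f_g(x/\lambda)$.

## 4. A General Bound on All Algorithms

In this section, we derive admissibility from a relation between consecutive rounds. Section 5 verifies this relation for arbitrary algorithms.

**Definition 7** *Fix a model, and let $k,k'$ be functions on $S$. Write $k\prec k'$ if, for every $w\in S$ and $\eta>0$, there is a $q\in\Delta(A)$ such that*

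$$k(w)+w\cdot\rho(q,r)\le k'(w)+\eta, \tag{8}$$

$$k(w)+\sum_av_a\cdot y_a(q,r)\le\sum_aq_a\,\frac{k'(w+v_a)+k'(w-v_a)}2+\eta \tag{9}$$

*for all $r\in\Pi$ and all $(v_a)$ with $w\pm v_a\in S$.*

In the limit, (8) will force $q$ to be a fixed point, and (9) will force curvature.

We say that a $C^2$ function $g$ *touches* $h$ at $w$ if $g\ge h$ near $w$ and $g(w)=h(w)$. We say that $h$ has the *touching property* if, whenever $g$ touches $h$ at $w$, some $q\in Q(w)$ satisfies (3) with $D^2g(w)$ in place of $D^2h(w)$.

Adding $\|u-w\|_2^4$ to $g(u)$ does not change $D^2g(w)$. When verifying the property, we may thus assume that $g>h$ on $O\setminus\{w\}$, for some closed ball $O\subset S$ centered at $w$.

**Lemma 8** *For bounded convex functions of one sign, the touching property implies admissibility. It is also preserved under locally uniform limits.*

**Proof** The left side of (3) equals $\sum_a(2v_a\cdot y_a-q_aD^2h(w)[v_a])$, which is continuous in $q$ and in the quadratic form. The graph of $Q$ is closed.

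Suppose that $h$ has a second-order expansion at $w$. For each $\eta>0$, this expansion plus $\eta\|u-w\|_2^2$ touches $h$ at $w$. Let $\eta\to0$ and take a limit point of the resulting fixed points. This gives (3).

Now let $h_i\to h$ locally uniformly, and let $g$ touch $h$ strictly at $w$. The maximizers $w_i$ of $h_i-g$ on $O$ converge to $w$. For large $i$, therefore, $g$ plus a constant touches $h_i$ at $w_i$. Again take a limit point of the fixed points. ■

**Theorem 9** *Let $\sigma\in\{1,-1\}$. Let $h_0,h_1,\dots$ be convex functions on $S$ such that $0\le\sigma h_t\le C\sqrt t$ and $h_t\prec h_{t+\sigma}$ for all $t\ge1$. Then $h=\limsup_th_t/\sqrt t$ has the touching property, and so is admissible.*

**Proof** The function $h$ is bounded and convex, and $\sigma h=|h|$. Let $g$ touch $h$ strictly at $w$. Choose $T_j\to\infty$ with $h_{T_j}(w)/\sqrt{T_j}\to h(w)$. Let $(t_j,w_j)$ maximize

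$$\frac{h_t(u)-\sqrt t\,g(u)}{\sqrt{T_j}}-\Big(\frac t{T_j}-1\Big)^2$$

over integers $t\in[T_j/2,2T_j]$ and points $u\in O$. Comparison with $(T_j,w)$ shows that the maximum is at least $-o(1)$.

The functions $h_t/\sqrt t$ are convex and uniformly bounded, so they are uniformly Lipschitz on $O$. Every limit point $(s,u)$ of $(t_j/T_j,w_j)$ therefore satisfies

$$0\le\sqrt s\,\big(h(u)-g(u)\big)-(s-1)^2.$$

It follows that $t_j/T_j\to1$ and $w_j\to w$.

For large $j$ we may thus compare the maximum with the value at $(t_j+\sigma,u)$. The squared term changes by $o(1/T_j)$, and $\sqrt{t_j(t_j+\sigma)}=t_j+\sigma/2+o(1)$. Hence, uniformly in $u\in O$,

$$\sqrt{t_j}\,\big(h_{t_j+\sigma}(u)-h_{t_j}(w_j)\big)\le t_j\big(g(u)-g(w_j)\big)+\frac\sigma2\,g(u)+o(1). \tag{10}$$

Let $q^j$ be supplied by the relation $h_{t_j}\prec h_{t_j+\sigma}$ at $w_j$, with $\eta=1/t_j$. Pass to a subsequence along which $q^j\to q$. By (8) and (10), $w_j\cdot\rho(q^j,r)\le O(t_j^{-1/2})$ for every $r\in\Pi$. So $q\in Q(w)$.

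Finally, fix $r$ and $(v_a)$. Apply (9) to the vectors $v_a/\sqrt{t_j}$, multiply by $2\sqrt{t_j}$, and use (10). In the limit,

$$2\sum_av_a\cdot y_a(q,r)\le\sum_aq_aD^2g(w)[v_a]+\sigma h(w).$$

This is the required inequality. ■

## 5. Optimal Regret-Matching Algorithms

### 5.1 Unknown Horizon

Throughout this subsection we use the mixed model. On a fixed schedule, the mixed strategies of regret matching are then deterministic, so $\mathbb ER_t=X_t$.

**Theorem 10 (Completeness Theorem)** *Let $\Phi$ be any finite set of transformations.*

*(i) If an algorithm has a finite profile, then the restriction of that profile to $S$ is admissible.*

*(ii) For every nonnegative admissible $h$, there is a link function for which regret matching guarantees*

$$u\cdot X_t\le\big(h(u)+o(1)\big)\sqrt t,$$

*uniformly over $u\in S$ and over all schedules. For every $\varepsilon>0$, there is a scale-free link that guarantees $u\cdot X_t\le(h(u)+\varepsilon)\sqrt t+O(1)$.*

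*(iii) For every algorithm $L$ with a finite profile, some regret-matching algorithm $L'$ has $h_{L'}\le h_L$ on all of $\Delta(\Phi)$. Moreover,*

$$\gamma(\Phi)=\min\{\|h\|:h\ge0\text{ admissible}\},$$

*and a regret-matching algorithm attains $\gamma(\Phi)$.*

**Proof of (i)** Let $h_t(w)=\sup w\cdot\mathbb ER_t$, the supremum being over schedules. Then $h_t$ is convex and $0\le h_t\le C\sqrt t$.

Given $w$ and $\eta$, choose $r_1,\dots,r_t$ so that $x=\mathbb ER_t$ satisfies $w\cdot x\ge h_t(w)-\eta$. Put $q=\mathbb Eq_{t+1}$, which does not depend on $r_{t+1}$. Then

$$u\cdot\big(x+\rho(q,r)\big)\le h_{t+1}(u)\qquad\text{for all }u\in S,\ r\in\Pi.$$

Taking $u=w$ gives (8). Averaging the cases $(w+v_a,r)$ and $(w-v_a,-r)$, and then averaging over $a\sim q$, gives (9). Thus $h_t\prec h_{t+1}$, and Theorem 9 applies with $\sigma=1$.

**Proof of (ii)** We construct a potential, identify a subgradient, and bound the growth of the potential.

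*The potential.* For $j\ge1$, let $\varepsilon_j=2^{-j}$ and let $g_j$ be an $(\varepsilon_j,K_j)$-smoothing of $h$, with $K_j$ nondecreasing. Put $b_1=0$, and for $j\ge2$ choose $b_j\ge\max\{4b_{j-1},\lambda^*(K_j)\}$. Let $j(s)=j$ for $s\in[b_j,b_{j+1})$. Define

$$k_\lambda(u)=\int_0^\lambda\big(g_{j(s)}(u)+21\varepsilon_{j(s)}\big)\,ds,\qquad F(x)=\min\{\lambda\ge0:u\cdot x\le k_\lambda(u)\text{ for all }u\in S\}.$$

The integrand lies between $h+20\varepsilon_{j(s)}$ and $h+22\varepsilon_{j(s)}$. It is therefore positive and nonincreasing in $s$, so $k_\lambda(u)$ is increasing and concave in $\lambda$. For $j\ge2$ we have $b_j\ge4^{j-2}$. Hence, for $\lambda\ge b_2$,

$$k_\lambda-k_{\lambda/2}\ge10\lambda\varepsilon_{j(\lambda)}\ge10\cdot2^{j(\lambda)-4}\ge1. \tag{11}$$

In particular, $F$ is finite. Its epigraph is convex, by the concavity in $\lambda$. It vanishes exactly on the negative orthant.

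Let $\bar g_\lambda$ and $\bar\varepsilon_\lambda$ be the averages of $g_{j(s)}$ and $\varepsilon_{j(s)}$ over $s\in[0,\lambda]$. Then $k_\lambda=\lambda(\bar g_\lambda+21\bar\varepsilon_\lambda)$, and $\bar g_\lambda$ is an $(\bar\varepsilon_\lambda,K_{j(\lambda)})$-smoothing of $h$. With $j=j(\lambda)$,

$$\bar\varepsilon_\lambda\le\varepsilon_j+\sum_{i<j}\varepsilon_i\frac{b_{i+1}}{b_j}\le\varepsilon_j\Big(1+\sum_{l\ge1}2^l4^{1-l}\Big)=5\varepsilon_j. \tag{12}$$

*The link.* On the negative orthant put $f=0$, which is a subgradient because $F\ge0$.

Elsewhere, let $\lambda=F(x)>0$ and let $w$ maximize $u\cdot x-k_\lambda(u)$. The maximum is continuous in $\lambda$, so it is zero by the minimality of $\lambda$. Let $\beta>0$ be the right derivative of $k_\lambda(w)$ with respect to $\lambda$. For every $x'$, concavity gives

$$w\cdot x'\le k_{F(x')}(w)\le w\cdot x+\beta\big(F(x')-F(x)\big).$$

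Thus $f(x)=w/\beta$ is a subgradient of $F$ at $x$. The agent plays the fixed point $q_{\bar g_\lambda}(w)$.

*The bound.* We prove by induction that $F(X_t)\le\Lambda_t:=\sqrt t+2b_2$. This is clear for $t=0$. Let $\lambda=F(X_t)\le\Lambda_t$.

If $\lambda\le\Lambda_t/2$, then (11) gives $u\cdot X_{t+1}\le k_{\Lambda_t/2}(u)+1\le k_{\Lambda_t}(u)$ for all $u$, whatever the agent plays.

Otherwise $\lambda>b_2$, so $\lambda\ge\lambda^*(K_{j(\lambda)})$. Also $\|X_t\|_\infty\le t\le4\lambda^2\le K_{j(\lambda)}\lambda^2$. Theorem 6, applied to $\bar g_\lambda$, gives

$$u\cdot X_{t+1}\le k_\lambda(u)+\frac{h(u)+2\bar\varepsilon_\lambda}{2\lambda}\qquad\text{for all }u\in S.$$

For $s\le\lambda+1$ we have $j(s)\le j(\lambda)+1$. By (12), the integrand there is at least $h+10\varepsilon_{j(\lambda)}\ge h+2\bar\varepsilon_\lambda$. Consequently

$$F(X_{t+1})\le\lambda+\frac1{2\lambda}\le\Lambda_t+\frac1{2\Lambda_t}\le\Lambda_{t+1}.$$

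This completes the induction. We conclude that $u\cdot X_t\le\Lambda_t\big(h(u)+22\bar\varepsilon_{\Lambda_t}\big)$, where $\bar\varepsilon_{\Lambda_t}\to0$ by (12).

For a scale-free link, replace $j(s)$ by a constant $j$ with $22\varepsilon_j\le\varepsilon$, and replace $b_2$ by $\lambda^*(K_j)$. Then $k_\lambda$ is linear in $\lambda$, so $f$ is scale-free. We still have $k_\lambda-k_{\lambda/2}\ge10\lambda\varepsilon_j\ge1$ for $\lambda\ge b_2$, and the induction is unchanged.

**Proof of (iii)** Apply (ii) to $h_L$. To reach a boundary point $w$, take $u=(1-s)w+s\bar u$, use $h_L(u)\le(1-s)h_L(w)+sh_L(\bar u)$, and let $s\to0$. This proves the first assertion.

By (ii), $\gamma(\Phi)\le\|h\|$ for every nonnegative admissible $h$. One such function is $h^\circ+2\|h^\circ\|$, so $\gamma(\Phi)$ is finite.

Take algorithms $L_i$ with $\sup h_{L_i}\to\gamma(\Phi)$. Their profiles have the touching property, by the proof of (i). They are convex and uniformly bounded, so a subsequence converges locally uniformly on $S$. By Lemma 8 the limit $h$ is admissible, and $0\le h\le\gamma(\Phi)$. Now apply (ii) to $h$. ■

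### 5.2 Known Horizon

We now treat all three models. With a known horizon, the argument of the link is rescaled according to the time remaining.

**Lemma 11** *Let $h\le0$ be admissible, let $g$ be an $(\varepsilon,K)$-smoothing of $h$ with $K\ge3/\varepsilon$, and let $x\in\mathbb R^\Phi$. Put $\lambda_t=\sqrt{(1+\varepsilon)T-t}$. Start from $X_0=\sqrt T\,x$, and in round $t+1$ play the fixed point $q_g(w)$ for $w=f_g(X_t/\lambda_t)$. Then the objective defining $V_T(\sqrt T\,x)$ is at most*

$$\sqrt T\,\Big(\sup_{u\in S}\big(u\cdot x-h(u)\big)+\varepsilon(\|h\|+8)\Big)+o(1).$$

**Proof** Put $\Psi_t(x')=\sup_u\big[u\cdot x'-\lambda_t(g(u)-3\varepsilon)\big]$. We have

$$-(|h|+4\varepsilon)\le g-3\varepsilon\le-(|h|+2\varepsilon).$$

Hence $\Psi_t(x')\ge\max_\phi x'_\phi$, and $\Psi_0(X_0)$ is at most the main term in the claimed bound.

Let $\tau$ be the first time that $\|X_t\|_\infty>3T$, or $T$ if there is no earlier such time. For large $T$ and $t<\tau$, Theorem 6 applies to $(X_t,\lambda_t)$, because $\lambda_t^2\ge\varepsilon T$. Since $\lambda_t-\lambda_{t+1}\ge1/(2\lambda_t)$,

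$$-\lambda_{t+1}(g-3\varepsilon)\le-\lambda_t(g-3\varepsilon)-\frac{|h|+2\varepsilon}{2\lambda_t}.$$

So (6) says that $\Psi_t(X_t)$, stopped at $\tau$, is a supermartingale. It follows that $\mathbb E\max_\phi X_\tau^\phi\le\Psi_0(X_0)$. In the mixed and sampled models, $\tau=T$ once $\sqrt T\ge\|x\|_\infty$, and the proof is complete.

In the naïve model, unbiasedness gives

$$\sqrt T\,x_\phi+\mathbb ER_T^\phi\le\mathbb EX_\tau^\phi+T\Pr[\tau<T].$$

If $\tau<T$ and $\sqrt T\ge\|x\|_\infty$, then some coordinate of the martingale $X_t-X_0-\sum_{s\le t}\rho(q_s,r_s)$ exceeds $T$ in absolute value at time $\tau$. Before $\tau$, Theorem 6 gives $1/m(w)=O(T^{2/3})$. By Lemma 2, the increments of the stopped martingale and their conditional variances are then $O(T^{2/3})$.

Freedman's inequality (1975) applies to a martingale with increments bounded by $b$ and total conditional variance at most $s^2$. It bounds the probability of reaching $\ell$ in absolute value by $2\exp(-\ell^2/(2s^2+2b\ell))$. Here it gives $\Pr[\tau<T]\le2d\exp(-\Omega(T^{1/3}))$. ■

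**Theorem 12** *Fix one of the three models, with $\Phi$ unichain if the model is sampled or naïve. There is a greatest nonpositive admissible function $h^*$, and for every $x\in\mathbb R^\Phi$,*

$$\lim_{T\to\infty}\frac{V_T(\sqrt T\,x)}{\sqrt T}=\sup_{w\in S}\big(w\cdot x-h^*(w)\big). \tag{13}$$

*In particular, the minimax regret is $(c+o(1))\sqrt T$, where*

$$c=\|h^*\|=\min\{\|h\|:h\le0\text{ admissible}\}.$$

*For every $\varepsilon>0$, one link function, used as in Lemma 11, comes within $\varepsilon$ of (13) for all $x$.*

**Proof** We construct convex functions $h_t\le0$ such that

$$h_t\prec h_{t-1}\qquad\text{and}\qquad V_t(x)\ge w\cdot x-h_t(w)\ \text{ for all }x,w. \tag{14}$$

*Mixed and sampled models.* Backward induction gives

$$V_0(x)=\max_\phi x_\phi,\qquad V_t(x)=\min_q\max_r\,\mathbb E_{a\sim q}V_{t-1}\big(x+Y_a(q,r)\big).$$

Put $h_t(w)=\sup_x(w\cdot x-V_t(x))$. This function is convex, whether or not $V_t$ is. Zero rewards show that $V_t(x)\ge\max_\phi x_\phi$, so $h_t\le0$.

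Given $w$ and $\eta$, choose $x$ with $w\cdot x-V_t(x)\ge h_t(w)-\eta$, and let $q$ be optimal at $x$. For all $r\in\Pi$ and all points $u_a\in S$,

$$V_t(x)\ge\mathbb E_{a\sim q}\big[u_a\cdot(x+Y_a(q,r))-h_{t-1}(u_a)\big].$$

Taking $u_a=w$ gives (8). Averaging the cases $(w+v_a,r)$ and $(w-v_a,-r)$ gives (9).

*Naïve model.* Let $P_t^\phi(L)\ge0$ be the supremum of $\mathbb ER_t^\phi$ over adversaries, and put

$$h_t(w)=-\inf_L\sum_\phi w_\phi P_t^\phi(L).$$

This function is convex and nonpositive, and it satisfies the second part of (14).

Given $w$ and $\eta$, choose $L$ within $\eta$ of the infimum. Let $q$ be its first mixed strategy. Let $L^{a,o}$ be its continuation after playing $a$ and observing $o$. For each $\phi$ and each $r'\in\Pi$,

$$P_t^\phi(L)\ge\rho^\phi(q,r')+\sum_aq_aP_{t-1}^\phi\big(L^{a,r'(a)}\big). \tag{15}$$

Taking $r'=r$ and averaging over $\phi\sim w$ gives (8).

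For (9), we let the law of $r'$ depend on $\phi$. Its coordinates are independent, and

$$\Pr\big[r'(a)=\pm\tfrac12\big]=\tfrac12\big(1\pm2r(a)\,v_{a,\phi}/w_\phi\big).$$

These are probabilities, because $w\pm v_a\in S$. Average (15) over $r'$ and over $\phi\sim w$. The mean of $r'(a)$ given $\phi$ is $r(a)v_{a,\phi}/w_\phi$, so the first term becomes $\sum_av_a\cdot y_a(q,r)$. The second term becomes

$$\sum_a\frac{q_a}2\sum_\pm\sum_\phi\big(w\pm2r(a)v_a\big)_\phi\,P_{t-1}^\phi\big(L^{a,\pm1/2}\big)\ \ge\ -\sum_a\frac{q_a}2\sum_\pm h_{t-1}\big(w\pm2r(a)v_a\big).$$

Since $|2r(a)|\le1$ and $h_{t-1}$ is convex, this is at least $-\sum_a\frac{q_a}2\sum_\pm h_{t-1}(w\pm v_a)$. That proves (9).

*Passing to the limit.* Lemma 11, applied to the function (4), gives $V_t(0)=O(\sqrt t)$. By (14), $-C\sqrt t\le h_t\le0$. Theorem 9 with $\sigma=-1$ shows that $h^*=\limsup_th_t/\sqrt t$ is admissible.

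By (14), the lower limit of the left side of (13) is at least the right side. By Lemma 11 applied to $h^*$, the upper limit is at most the right side, and the link $f_g$ comes within $\varepsilon(\|h^*\|+8)$ of it.

Finally, let $h\le0$ be admissible, and let $x$ be a subgradient of $h$ at $w$. Then (13) and Lemma 11 give

$$w\cdot x-h^*(w)\le\sup_u\big(u\cdot x-h(u)\big)=w\cdot x-h(w).$$

Hence $h\le h^*$. ■

**Corollary 13** *For every $\Phi$, the constant $c$ of the mixed model satisfies $c\le\gamma(\Phi)\le2c$.*

**Proof** The optimal algorithm of Theorem 10 can be run to any horizon, which gives the first inequality. The function $h^*+2c$ has the same curvature as $h^*$ and takes values in $[c,2c]$. It is therefore admissible, which gives the second. ■

### 5.3 The Original Algorithm

Theorem 10 feeds mixed regrets to the link, and Theorem 12 uses a clock. Algorithm 1 of Greenwald et al. (2006) does neither. We show that it is still optimal up to a universal factor.

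**Theorem 14** *Let $\Phi$ be unichain and contain the identity transformation, and let $c$ be its constant in the sampled model. For every $\varepsilon\in(0,1]$ there is a scale-free link for which regret matching on $R_t$ guarantees, against every adversary and at all times $t$,*

$$\mathbb E\max_\phi R_t^\phi\le7(c+2\varepsilon)\sqrt t+O(1).$$

**Proof** *The sampling variance.* We first show that, for $w\in S$, $q\in Q(w)$ and $r\in\Pi$,

$$\nu:=\mathbb E_{a\sim q}(w\cdot Y_a)^2\le8c^2. \tag{16}$$

Let $e$ be the vertex of $\Delta(\Phi)$ corresponding to the identity, so that $e\cdot Y_a=0$. For $0<s<1$, put $w_s=e+s(w-e)$ and $\chi(s)=h^*(w_s)$. Then $Q(w_s)=Q(w)$.

By Fubini's theorem, for almost every $w$, condition (3) holds at $w_s$ for almost every $s$. Taking $v_a=\theta\,(w\cdot Y_a)(w-e)$ gives $\nu(2\theta-\theta^2\chi''(s))\le c$ for all real $\theta$. Hence $\nu\le c\chi''(s)$ for almost every $s$.

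A convex function on $(0,1)$ with values in $[-c,0]$ satisfies $\operatorname{ess\,inf}\chi''\le8c$. This proves (16) for almost every $w$. By Lemma 1, $q$ is continuous in $w$, so (16) holds for all $w$.

*The link.* Let $g$ be an $(\varepsilon,K)$-smoothing of $h^*$ with $K\ge128$. Put $\alpha=c+2\varepsilon$ and $k=g+2c+3\varepsilon$, so that $\alpha\le k\le2\alpha$. Define

$$U(x,\lambda)=\sup_{u\in S}\big(u\cdot x-\lambda k(u)\big),\qquad F(x)=\min_{\lambda\ge0}\sqrt{\big(U(x,\lambda)^+\big)^2+\alpha^2\lambda^2}.$$

The function being minimized is jointly convex. So $F$ is convex, positively homogeneous, and $1$-Lipschitz for $\|\cdot\|_\infty$. It vanishes on the negative orthant, where we put $f=0$. Since $\max_\phi x_\phi\le U(x,\lambda)+2\alpha\lambda$, we have $\max_\phi x_\phi\le\sqrt5\,F(x)$.

Outside the negative orthant, $U(x,0)>0$ and $U$ decreases in $\lambda$ at rate at least $\alpha$. The minimizing $\lambda$, which is unique, is therefore positive. There $U$ is differentiable with gradient $(w,-k(w))$, where $w=f_g(x/\lambda)$. The first-order condition is $U^+k(w)=\alpha^2\lambda$. Hence

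$$0<U\le\alpha\lambda\qquad\text{and}\qquad F(x)\le\sqrt2\,\alpha\lambda.$$

The vector $f(x)=(U/F(x))\,w$ is a subgradient of $F$ at $x$, and $f$ is scale-free.

*The bound.* Fix $t$ and put $\ell=1+\sqrt2\,\alpha\big(\lambda^*(K)+\sqrt{t/K}\big)$. Consider a state $x$ reached before time $t$ with $F(x)\ge\ell-1$. Then $\lambda\ge\lambda^*(K)$ and $\|x\|_\infty\le t\le K\lambda^2$.

Let $\Delta_a=U(x+Y_a,\lambda)-U(x,\lambda)$. Theorem 6 gives $\mathbb E\Delta_a\le\alpha/(2\lambda)$. Also $-1\le w\cdot Y_a\le\Delta_a\le1$, so

$$\mathbb E\Delta_a^2\le\mathbb E(w\cdot Y_a)^2+2\,\mathbb E(\Delta_a-w\cdot Y_a)\le8c^2+\alpha/\lambda\le8\alpha^2.$$

The last step uses $\lambda\ge1/\varepsilon$. Using the same $\lambda$ in the definition of $F(x+Y_a)$, we obtain

$$\mathbb EF(x+Y_a)^2\le F(x)^2+2U\,\mathbb E\Delta_a+\mathbb E\Delta_a^2\le F(x)^2+9\alpha^2.$$

Put $G=((F-\ell)^+)^2$. Then $F^2-G$ is a convex nondecreasing function of $F$. The subgradient inequality gives $\mathbb EF(x+Y_a)\ge F(x)$, so by Jensen's inequality $F^2-G$ does not decrease in expectation. Therefore $\mathbb EG(x+Y_a)\le G(x)+9\alpha^2$.

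If instead $F(x)<\ell-1$, then $G(x+Y_a)=0$. Summing over rounds gives $\mathbb EG(R_t)\le9\alpha^2t$, and hence

$$\mathbb E\max_\phi R_t^\phi\le\sqrt5\,\big(\ell+3\alpha\sqrt t\big)\le\sqrt5\,\big(3+\tfrac18\big)\alpha\sqrt t+O(1).$$

Since $\sqrt5\cdot\frac{25}8<7$, the theorem follows. ■

### 5.4 Summary of Bounds

Table 1 collects the results. In each row, $c$ is the constant of Theorem 12 for the model of that row. In all these cases the admissible functions of a given sign form a convex set, so $c$ and $\gamma$ are values of convex programs.

Table 1: Guarantees of regret matching with the links constructed above.

| Model | Condition on $\Phi$ | Link | Guarantee | Lower bound on the constant |
|---|---|---|---|---|
| mixed | none | fixed | $(\gamma+o(1))\sqrt t$ at all $t$ | $\gamma$ |
| mixed | none | rescaled | $(c+\varepsilon)\sqrt T$ for large $T$ | $c$ |
| sampled, naïve | unichain | rescaled | $(c+\varepsilon)\sqrt T$ for large $T$ | $c$ |
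| sampled | unichain, contains the identity | fixed, scale-free | $(7c+\varepsilon)\sqrt t+O(1)$ at all $t$ | $c$ |

As a check, consider external regret on two actions, with $w=(p,1-p)$. Condition (1) reads $|h|h''\ge1$.

- One nonpositive solution is minus the standard normal density at its $p$-quantile. Its norm is $1/\sqrt{2\pi}$, the constant of Cover (1965).
- The symmetric positive solutions of $hh''=1$ are $h=h(\frac12)e^{s^2}$, where $p-\frac12=\sqrt2\,h(\frac12)\int_0^se^{z^2}dz$. Their least norm is $0.6534\ldots$, the anytime constant of Harvey et al. (2020).

Playing fixed points cannot be optimal uniformly in $\Phi$ and $T$. Let $A=\{0,1,2\}$. For $i=1,2$, let $\phi_i$ send actions $1$ and $2$ to $\delta_i$, and send action $0$ to $(1-\theta)\delta_0+\theta\delta_i$. Always playing $0$ gives regret at most $\theta T$, which is $1$ when $\theta=1/T$. But every fixed point of every $M_w$ is supported on $\{1,2\}$. There $\Phi$-regret is external regret, which is of order $\sqrt T$ in the worst case.

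## 6. Related Work

**Regret Matching** Hart and Mas-Colell (2001) and Cesa-Bianchi and Lugosi (2003) developed potential-based algorithms. Greenwald and Jafari (2003) introduced $\Phi$-regret. Greenwald et al. (2006) proved the bound $\sqrt{(p-1)t}\,\mu(\Phi)^{1/p}$ for polynomial links with $p\ge2$, where $\mu(\Phi)$ is the largest number of transformations that alter one action. They also proved $\sqrt{2T\ln|\Phi|}$ for a tuned exponential link. Gordon et al. (2008) extended the fixed-point construction to convex games. These works give upper bounds, without matching lower bounds for general $\Phi$.

**Optimality Results** For external regret in online linear optimization over symmetric sets, Srebro et al. (2011) showed that some regularizer is optimal up to a logarithmic factor. Gatmiry et al. (2024) reduced this factor to a universal constant. Freund (2021) relates potentials to simultaneous quantile bounds.

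Beyond external regret, optimality has been established for particular families and in order of magnitude. Ito (2020) matched the swap-regret bound of Blum and Mansour (2007). Anagnostides et al. (2026) showed that the algorithm of Gordon et al. is optimal for linear swap regret on a worst-case action set. Rakhlin et al. (2011) give general upper bounds in terms of sequential complexities. Theorems 10 and 12 instead apply to each $\Phi$ individually and lose no constant.

**Exact Constants** For two experts, Cover (1965) solved the problem with a known horizon, Koolen (2013) found the trade-offs between the two regrets, and Harvey et al. (2020) solved the anytime problem. For any number of experts and a known horizon, Drenska and Kohn (2019) characterized the limiting value as the viscosity solution of a partial differential equation. The existence of the limit (13) for informed external regret is theirs.

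Equations related to the nonpositive case of (1) arose earlier in repeated games with incomplete information. Mertens and Zamir (1976) found the normal density in this role. De Meyer (1996) proved convergence for a class of such games, assuming that the limiting equation has a regular solution.

**Proof Techniques** The proof of Theorem 9 adapts the limit argument of Barles and Souganidis (1991). The use of conjugates of value functions that need not be convex is related to the convex-envelope method of Alvarez et al. (1997). Mollifying a one-sided solution of a convex equation is an idea of Krylov (2000).

Lemma 1 is a standard entrywise perturbation bound (O'Cinneide, 1993), and Chen and Peng (2020) used the tree theorem to study swap regret in games. The power regularizer in (4) is of the kind used by Audibert and Bubeck (2009). The adversary in the naïve model uses the splitting of beliefs due to Aumann and Maschler (1995).

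## 7. Conclusion

For every finite set of transformations, the anytime guarantees achievable on the scale $\sqrt t$ are governed by one curvature condition, and each is achieved by regret matching with a convex potential. The same condition gives the exact minimax constant for a known horizon. For unichain sets, it also gives the constants for sampled regret and for bandit feedback.

Our lower bounds in the sampled and naïve models use adversaries that react to past actions. We have not determined the constants of these two models against fixed schedules, or when $\Phi$ has several closed classes. It also remains open which sets $\Phi$ have near-optimal links that can be evaluated efficiently.

## A. Smoothing

In this appendix, we prove Lemma 5. Recall that $\Phi$ is unichain unless the model is mixed.

**Lemma 5** *If $h$ is admissible and $0<\varepsilon\le1$, then $h$ has an $(\varepsilon,K)$-smoothing for some $K$.*

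**Proof** Let $0<\kappa\le\frac15$. The letter $C$ denotes constants that depend only on $n$, $d$ and $\|h\|$.

*Step 1: multiplicative averaging.* Extend $h$ to the open positive orthant by $\bar h(su)=s\,h(u)$, for $s>0$ and $u\in S$. This extension is convex. Let $\xi\in\mathbb R^\Phi$ have independent coordinates with a common $C^\infty$ density $\pi$ supported in $[1-\kappa,1+\kappa]$. For $w\in S$, put

$$s_\xi=\xi\cdot w,\qquad w^\xi=\xi w/s_\xi,\qquad g_0(w)=\mathbb E_\xi\,\bar h(\xi w)=\mathbb E_\xi\big[s_\xi h(w^\xi)\big].$$

Then $g_0$ is convex. We have $|s_\xi-1|\le\kappa$ and $\|w^\xi/w-1\|_\infty\le2\kappa/(1-\kappa)\le\frac12$. By (5),

$$|s_\xi h(w^\xi)-h(w)|\le C\kappa,\qquad\text{and so}\qquad|g_0-h|\le C\kappa. \tag{17}$$

For $p\in[\frac12,\frac32]^\Phi$, a change of variables gives

$$\mathbb E_\xi\,\bar h(\xi wp)=\int\bar h(w\zeta)\prod_\phi\frac{\pi(\zeta_\phi/p_\phi)}{p_\phi}\,d\zeta.$$

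On the support of the integrand, $|\bar h(w\zeta)|\le2\|h\|$. So this expression is smooth in $p$, with third derivatives bounded independently of $w$. Hence $g_0$ is smooth, and there is a constant $C_\kappa\ge1$, independent of $w$, such that

$$B_{g_0}(w+v,w)\ge\tfrac12D^2g_0(w)[v]-C_\kappa\|v/w\|_\infty^3\qquad\text{when }\|v/w\|_\infty\le\tfrac12. \tag{18}$$

*Step 2: curvature of the average.* Fix $w$. The point $w^\xi$ has a density on $S$. So, almost surely, $h$ has a second-order expansion at $w^\xi$ and satisfies (3) there.

For $v\in S_0$, put $v^\xi=\big(\xi v-(\xi\cdot v)w^\xi\big)/s_\xi$, which lies in $S_0$. With $s(\theta)=s_\xi+\theta\,\xi\cdot v$, we have

$$\bar h\big(\xi(w+\theta v)\big)=s(\theta)\,h\Big(w^\xi+\frac{\theta s_\xi}{s(\theta)}\,v^\xi\Big).$$

The symmetric second difference quotients of this function at $\theta=0$ are nonnegative. Almost surely they converge to $s_\xi D^2h(w^\xi)[v^\xi]$. Fatou's lemma gives

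$$D^2g_0(w)[v]\ge\mathbb E_\xi\big[s_\xi D^2h(w^\xi)[v^\xi]\big]. \tag{19}$$

*Step 3: moving the fixed point.* Let $q^\xi\in Q(w^\xi)$ satisfy (3) at $w^\xi$. If $\Phi$ is unichain, it is unique. Otherwise the model is mixed and the eligible fixed points form a compact convex set. We then take the one of least Euclidean norm, which is a measurable choice.

Let $\tilde q^\xi\in Q(w)$ correspond to $q^\xi$ as in Lemma 1. The two have the same support, and their entries agree up to a factor $1+C\kappa$. Put $q=\mathbb E_\xi\tilde q^\xi$, which lies in $Q(w)$. If $\Phi$ is unichain, then $\tilde q^\xi=q$.

Let $Z_a^\phi$ and $z_a$ be defined from $(w,q)$ as in Lemma 2. The difference $Y_a^\phi(q^\xi,r)-Y_a^\phi(\tilde q^\xi,r)$ is at most $C\kappa Z_a^\phi$ in absolute value:

- In the mixed model it is at most $\|q^\xi-\tilde q^\xi\|_1\le C\kappa$.
- In the sampled model it is zero.
- In the naïve model, the ratio $([\phi]q)_a/q_a$ changes by a factor of at most $1+C\kappa$.

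Also, $|\xi\cdot v|\le\kappa\|v\|_1$ for $v\in S_0$, and $|w^\xi\cdot Y_a(q^\xi,r)|\le1$ by Lemma 2. Since $Z_a^\phi\ge1$, these bounds give

$$\big|s_\xi v^\xi\cdot Y_a(q^\xi,r)-v\cdot Y_a(\tilde q^\xi,r)\big|\le C\kappa\sum_\phi|v_\phi|Z_a^\phi\le C\kappa\,z_a|v|_w. \tag{20}$$

We claim that, for all $r\in\Pi$ and all $(v_a)$ in $S_0$,

$$\mathbb E_{a\sim q}\Big[2v_a\cdot Y_a(q,r)-D^2g_0(w)[v_a]-C\kappa\,z_a|v_a|_w\Big]\le|h(w)|+C\kappa. \tag{21}$$

Put

$$\beta_a(\xi)=s_\xi\big(2v_a^\xi\cdot Y_a(q^\xi,r)-D^2h(w^\xi)[v_a^\xi]\big).$$

We have $\mathbb E_\xi Y_a(\tilde q^\xi,r)=Y_a(q,r)$. This follows from linearity in the mixed model, and from $\tilde q^\xi=q$ in the others. By (19) and (20), the bracket in (21) is at most $\mathbb E_\xi\beta_a(\xi)$. So it suffices to show that $\sum_aq_a\beta_a(\xi)\le|h(w)|+C\kappa$ almost surely.

In the mixed model, apply (3) at $w^\xi$ with all its vectors equal to $v_a^\xi$. This gives $\beta_a(\xi)\le s_\xi|h(w^\xi)|$ for each $a$.

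In the other two models, apply (3) at $w^\xi$ to the vectors $v_a^\xi$, replacing by zero those for which $\beta_a(\xi)<0$. This gives $\sum_aq_a^\xi\beta_a(\xi)^+\le s_\xi|h(w^\xi)|$. We then use $q_a\le(1+C\kappa)q_a^\xi$.

In both cases, (17) completes the proof of (21).

Now $C\kappa z_a|v_a|_w\le\frac\kappa{24}|v_a|_w^2+6C^2\kappa z_a^2$, and $\mathbb Ez_a^2\le4d$. So (21) yields

$$\mathbb E_{a\sim q}\Big[2v_a\cdot Y_a(q,r)-D^2g_0(w)[v_a]-\frac\kappa{24}|v_a|_w^2\Big]\le|h(w)|+C\kappa. \tag{22}$$

*Step 4: the boundary term.* Put $b(w)=-\sum_\phi w_\phi^{1/4}$ and $g=g_0+\kappa b$. By (17), $|g-h|\le C\kappa$. Fix $\kappa$ so small that this error and the error in (22) are both at most $\varepsilon$. Then (a) holds.

By convexity, $\nabla g_0(w)\cdot(\bar u-w)\le g_0(\bar u)-g_0(w)\le C$. Direct computation gives

$$\nabla b(w)\cdot(\bar u-w)\le\frac d4-\frac{m(w)^{-3/4}}{4d}.$$

So (b) holds for large $K$.

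If $\|v/w\|_\infty\le\frac12$, then

$$B_b(w+v,w)\ge\tfrac3{32}\big(\tfrac23\big)^{7/4}|v|_w^2\ge\tfrac1{24}|v|_w^2. \tag{23}$$

Since $B_{g_0}\ge0$, condition (c) holds for $K\ge24/\kappa$.

Finally, take $K\ge48C_\kappa/\kappa$. For $v\in N(w)$, inequality (2) gives $C_\kappa\|v/w\|_\infty^3\le\frac\kappa{48}|v|_w^2$. Combining this with (18) and (23),

$$2B_g(w+v,w)\ge D^2g_0(w)[v]+\frac\kappa{24}|v|_w^2.$$

Apply (22) to the vectors $\lambda v_a$ and divide by $2\lambda$. Together with the last display, this gives (d) with $q_g(w)=q$. ■
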